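# The sample size needed to determine the structural dimension of a high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient dimension reduction replaces $d$ covariates by $K$ linear combinations. We show that $K$ can often be determined from samples that are far too small to estimate the combinations, and we find how many observations this takes. For every regression with standard normal covariates, with no condition on the link or the noise and no sparsity, the sample size necessary and sufficient to establish that $K\ge j$ is of order $d^{1-1/(2r_j)}$. Here $r_j\in\{1,2,\ldots,\infty\}$ is an explicit index, equal to one exactly when sliced inverse regression has $j$ non-zero eigenvalues. Thus the only possible orders are $d^{1/2},d^{3/4},d^{5/6},\ldots$ and $d$, and all of them occur. One estimator, built from statistics indexed by trees, attains every sublinear order. The lower bound follows from a more general theorem, which gives the order of the sample size needed to distinguish any two such regressions.

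## 1 Introduction

Let a response $y\in\mathbb R$ and a covariate vector $x\in\mathbb R^d$ be observed on $n$ independent units, where $d$ may be much larger than $n$. Sufficient dimension reduction supposes that

$$y\perp\!\!\!\perp x\mid B^{\mathrm T}x\tag{1}$$

for some $B\in\mathbb R^{d\times K}$. The smallest column space for which (1) holds is the central subspace, and its dimension is the structural dimension (Li, 1991; Cook, 1998). This number decides whether a single-index model is adequate, and most estimators of the subspace take it as an input.

In low dimensions it can be chosen by sequential tests (Li, 1991) or information criteria (Zhu et al., 2006). In high dimensions, Tan et al. (2018) estimated the central subspace by a convex program. Their guarantee assumes that $K$ is known, that $s$ covariates are active, and that $n$ exceeds a multiple of $s^2\log d$. They asked how to estimate $K$ consistently when $d>n$. Qian et al. (2019) and Zeng et al. (2024) gave answers under sparsity conditions that make the subspace itself estimable. Without sparsity, sliced inverse regression is inconsistent unless $d/n\to0$ (Lin et al., 2018).

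Some features of a regression are cheaper than its coefficients. About $d^{1/2}$ observations suffice to estimate the signal strength of a linear model (Dicker, 2014; Verzelen & Gassiat, 2018), or to detect an index that is visible to sliced inverse regression (Lin et al., 2021). In the work closest to ours, Kong & Valiant (2018) estimated the risk of the best linear predictor from $o(d)$ observations with unknown covariance. For general multi-index models, recent theory describes when efficient algorithms recover the subspace from $n\gtrsim d$ observations (Troiani et al., 2024; Damian et al., 2025; Diakonikolas et al., 2025). To our knowledge, it was not known which features of such a model can be learned when $n=o(d)$.

In this paper, we answer that question for normal covariates. We attach a moment to each labelled tree. If the smallest tree on which two regressions differ has $v$ vertices, then distinguishing them takes of order $d^{1-1/v}$ observations. We deduce the exact order of the sample size needed to detect each direction of the central subspace. We also show that, for a fixed regression, the part visible from $o(d)$ observations is the part reached by iterating sliced inverse regression.

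The main difficulty is the lower bound. When $n\gg d^{1/2}$, both hypotheses may be easy to distinguish from pure noise, so the usual second moment comparison with noise fails. Problems of this kind have been studied for tests restricted to low-degree polynomials (Rush et al., 2023). Our bound holds for all tests. We obtain it by proving that the log-likelihood ratio is itself close to a polynomial of bounded degree.

## 2 A Review of Multi-Index Models

### 2.1 Sliced inverse regression

Let $x$ have mean zero and covariance $\Sigma$. Normalize $B$ so that $B^{\mathrm T}\Sigma B=I_K$, and put $z=B^{\mathrm T}x$. We call the law $P$ of $(z,y)$ a *model* of dimension $K$. The linearity condition of Li (1991), which holds for all elliptical distributions, is

$$E(x\mid z)=\Sigma Bz.\tag{2}$$

Under (2), the leading generalized eigenvalues $\lambda_1\ge\cdots\ge\lambda_K$ of sliced inverse regression are the eigenvalues of $\operatorname{cov}\{E(z\mid y)\}$. It is customary to assume that $\lambda_K>0$. We do not assume this; it fails for every binary response with $K\ge2$.

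### 2.2 Gaussian models

A model is *Gaussian* if $z\sim N(0,I_K)$. The law of $y$ given $z$ is arbitrary, and $K=0$ is allowed. For $B$ with orthonormal columns, let $P_B$ be the law of $(x,y)$ under which $x\sim N(0,I_d)$, (1) holds, and $(B^{\mathrm T}x,y)\sim P$.

Two Gaussian models are *equivalent* if $P_B=Q_{B'}$ for some $d$, $B$ and $B'$. For example, appending independent normal coordinates to $z$ gives an equivalent model. The structural dimension is the least dimension of an equivalent model.

Models are held fixed as $d\to\infty$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\mathrm{sp}}$ for the spectral norm, and $\rho=\max(1,d/n)$.

## 3 Inverse Regression along Trees

### 3.1 Problem formulation

By a *tree* we mean a finite tree in which each vertex $i$ carries a measurable label $\phi_i:\mathbb R\to[-1,1]$. Its moment is

$$\tau_P(T)=E\Big\{\prod_{i}\phi_i(y_i)\prod_{\text{edges }\{i,l\}}z_i^{\mathrm T}z_l\Big\},\tag{3}$$

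where the $(z_i,y_i)$ are independent draws from $P$.

Suppose that $T$ is rooted, with root label $\phi$ and branches $T_1,\ldots,T_q$. Define $w(T)\in\mathbb R^K$ recursively by the first formula below. The second follows by integrating (3) from the leaves:

$$w(T)=E\Big[\phi(y)\,z\prod_{l=1}^q\{w(T_l)^{\mathrm T}z\}\Big],\qquad \tau_P(T)=E\Big[\phi(y)\prod_{l=1}^q\{w(T_l)^{\mathrm T}z\}\Big].\tag{4}$$

In particular, $w(T)^{\mathrm T}w(T')$ is the moment of the tree formed by joining the two roots.

**Definition 1.** Let $W_r$ be the span of $w(T)$ over rooted trees with at most $r$ vertices. Put $W_0=\{0\}$ and $W_\infty=\bigcup_rW_r$. The *order of the $j$th direction* is

$$r_j=\min\{r:\dim W_r\ge j\},$$

with $r_j=\infty$ if there is no such $r$.

Single vertices give the slice means of sliced inverse regression. Paths give the iterative Hessian transformation of Cook & Li (2002). General trees are familiar from expansions of message passing algorithms (Montanari & Wein, 2022).

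The vectors $Bw(T)$ cannot be estimated when $n=o(d)$, but their inner products often can. We therefore estimate the rank of their Gram matrix.

### 3.2 Estimating a tree moment

**Algorithm 1.**

1. Root the tree. Split the sample into disjoint blocks of size $\lfloor n/v\rfloor$, one for each of its $v$ vertices.
2. Starting from the leaves, let $\hat u_i$ be the average over block $i$ of $\phi_i(y)\,x\prod_l(\hat u_l^{\mathrm T}x)$, where $l$ ranges over the children of $i$.
3. At the root omit the factor $x$, and return the resulting scalar $\hat\tau(T)$.

For a fixed tree this takes $O(nd)$ operations.

### 3.3 Selecting the dimension

Enumerate the constant function $1$ and the indicators of the half-lines $(-\infty,t]$ with $t$ rational. For $r,m\ge1$, list the $N_{r,m}$ rooted trees that have at most $r$ vertices and use only the first $m$ labels. Let $\Gamma_{r,m}$ be the Gram matrix of their vectors $w(T)$. Its entries are moments of trees with at most $2r$ vertices, so Algorithm 1 gives a symmetric estimate $\hat\Gamma_{r,m}$.

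Fix $\gamma\in(0,1)$ and any sequence $\ell_n\to\infty$ with $2\ell_n^2\le n$. With the constants $A_v$ of Lemma 1 below, put

$$t_{r,m}=N_{r,m}\Big(\frac{2^{r+m}A_{2r}\,\rho^{2r-1}}{\gamma n}\Big)^{1/2},\qquad \hat K=\max_{r+m\le\ell_n}\#\{\text{eigenvalues of }\hat\Gamma_{r,m}\text{ above }t_{r,m}\}.\tag{5}$$

An empty maximum is zero. If $\ell_n$ grows slowly, the cost is nearly linear in $nd$.

## 4 Theoretical Results

Until §6 we take $\Sigma=I_d$, which covers any known non-singular covariance. The estimator does not need normality.

**Assumption 1.** For a known $\sigma$, we have $E|a^{\mathrm T}x|^q\le(\sigma^2q)^{q/2}$ for all unit vectors $a$ and all $q\ge1$.

**Lemma 1.** *Under Assumption 1, if $T$ has $v\le n$ vertices, then*

$$\operatorname{var}\hat\tau(T)\le A_v\rho^{v-1}/n,$$

*where $A_1\le A_2\le\cdots$ can be computed from $\sigma$. The mean of $\hat\tau(T)$ is (3) with $x_i$ in place of $z_i$. It equals $\tau_P(T)$ if (2) holds and $\Sigma=I_d$.*

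Let $\Pi_W$ denote orthogonal projection onto $W$. Let $P^{(r)}$ be the law of $(\Pi_{W_r}z,y)$, viewed as a model of dimension $\dim W_r$.

**Lemma 2.** *Let $P$ and $Q$ be Gaussian models.*

*(a) We have $r_j=1$ if and only if $\lambda_j>0$.*

*(b) For $0\le r\le\infty$, the models $P$ and $P^{(r)}$ agree on all trees with at most $2r+1$ vertices.*

*(c) The space $W_\infty$ is the smallest subspace $W$ such that $E(z\mid y,\Pi_Wz)\in W$ almost surely.*

*(d) The models $P$ and $Q$ agree on all trees if and only if $P^{(\infty)}$ and $Q^{(\infty)}$ differ by a linear isometry of the index.*

By (c), $W_\infty$ is found by applying sliced inverse regression, appending the predictors found to the response, and repeating. In the terminology of Damian et al. (2025), it is the space reached by leaps of order one; see also Troiani et al. (2024).

**Theorem 1.** *Suppose that (1), (2) and Assumption 1 hold with $\Sigma=I_d$. Then $\operatorname{pr}(\hat K>K)\le\gamma$ for all $n$ and $d$. For a fixed model with $r_j<\infty$,*

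$$\operatorname{pr}(\hat K\ge j)\to1\quad\text{whenever}\quad n/d^{1-1/(2r_j)}\to\infty,$$

*uniformly over $B$ and the law of $x$. If $r_K<\infty$, $\gamma=1/\log n$ and $n\ge d^{1-1/(2r_K)}\log d$, then $\operatorname{pr}(\hat K=K)\to1$.*

We next show that these sample sizes cannot be reduced. For a class $\mathcal P$ of Gaussian models and a Gaussian model $Q$, define

$$\operatorname{Risk}(\mathcal P,Q)=\inf_\psi\Big\{\sup_{P\in\mathcal P,\,B}P_B^{\otimes n}(\psi=1)+\sup_BQ_B^{\otimes n}(\psi=0)\Big\},$$

where the infimum is over all tests. A risk of one is attained by ignoring the data. We interpret $1/\infty$ as zero.

**Theorem 2.** *Let $P$ and $Q$ be any two inequivalent Gaussian models. Let $v\le\infty$ be the least number of vertices of a tree with $\tau_P(T)\ne\tau_Q(T)$. Then*

$$\operatorname{Risk}(\{P\},Q)\to\begin{cases}0,&n/d^{1-1/v}\to\infty,\\ 1,&n/d^{1-1/v}\to0.\end{cases}$$

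By Lemma 2(d), two regressions can be distinguished from $o(d)$ observations exactly when their reductions to $W_\infty$ differ. For the structural dimension we obtain the following.

**Theorem 3.** *Let $Q$ be any Gaussian model of structural dimension $K$, with orders $r_1,\ldots,r_K$. For $1\le j\le K$, let $\mathcal P_{j-1}$ be the class of all Gaussian models of dimension at most $j-1$. Then*

$$\operatorname{Risk}(\mathcal P_{j-1},Q)\to\begin{cases}0,&n/d^{1-1/(2r_j)}\to\infty,\\ 1,&n/d^{1-1/(2r_j)}\to0.\end{cases}$$

*The second limit already holds for the single null model $Q^{(r_j-1)}$.*

*Proof.* Put $r=r_j$. The model $Q^{(r-1)}$ has dimension less than $j$. By Lemma 2(b), it agrees with $Q$ on all trees with fewer than $2r$ vertices. Theorem 2 gives the second limit.

For finite $r$, the first limit follows from Theorem 1 because $\gamma$ is arbitrary. For $r=\infty$, it follows from Lemma 3 in Appendix B. ∎

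In particular, if $n=o\{d^{1-1/(2r_K)}\}$, no estimator of the structural dimension is consistent, uniformly in $B$, at both $Q$ and $Q^{(r_K-1)}$.

**Remark 1.** When $n=o(d)$, no direction can be estimated even weakly. Let $B$ be uniformly distributed, and reveal the indices $z_i$. This determines the projection of $B$ onto the span of the $x_i$, which has mean squared norm $Kn/d$. The remainder has a rotation-invariant law. Hence every unit vector $\hat b$ computed from the data satisfies $E|B^{\mathrm T}\hat b|^2\le Kn/d+K/(d-n)$.

## 5 Examples

In these examples $z\sim N(0,I_2)$ and $y\in\{0,1\}$, so sliced inverse regression finds at most one direction. Put $\mu=E(yz)$ and $M=E(yzz^{\mathrm T})$. Then $W_2=\operatorname{span}(\mu,M\mu)$.

1. Let $y=1(z_1>0,z_2>b)$ with $b\ne0$, and let $h$ be the normal hazard function. Direct calculation shows that $M\mu$ is parallel to $\mu$ only if $h'(b)=h'(0)$. Since $h$ is strictly convex (Sampford, 1953), $r_2=2$. Rejecting all single-index models takes of order $d^{3/4}$ observations.

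2. Let $y=1(z_1>0,z_2>0)$. Every $w(T)$ is unchanged by exchanging the coordinates, so $r_2=\infty$. The same task now takes of order $d$ observations.

3. Fix $r\ge2$. Choose $g$ with $|g|\le1$ such that $E\{g(z_1)z_1^q\}$ vanishes for $q<r-1$ but not for $q=r-1$. Let
$$\operatorname{pr}(y=1\mid z)=1/2+\{\sin z_1+g(z_1)\sin z_2\}/4.$$
By induction in (4), $W_{r-1}$ is the first coordinate axis. The star with $r-1$ leaves, rooted at its centre and labelled by $y$, has a non-zero second coordinate. Thus $r_2=r$, and every exponent in Theorem 3 occurs.

## 6 An Extension to Unknown Covariance

A sublinear sample still suffices when $\Sigma$ is unknown. We use the device of Kong & Valiant (2018), which replaces $\Sigma^{-1}$ by a polynomial in $\Sigma$.

**Theorem 4.** *Suppose that (1), (2) and Assumption 1 hold, and that $(1-\theta)I_d\preceq\Sigma\preceq I_d$ for a known $\theta<1$. There is an estimator $\tilde K$ with $\operatorname{pr}(\tilde K>K)\le\gamma$ and the following property. For each model with $r_j<\infty$ there is $\delta>0$ such that $\operatorname{pr}(\tilde K\ge j)\to1$ whenever $n\ge d^{1-\delta}$.*

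*Proof.* In (3), replace the factor on each edge $e=\{i,l\}$ by $x_i^{\mathrm T}M_ex_l$. Integrating from the leaves shows that the result is multilinear in the $M_e$ and bounded by $C\prod_e\|M_e\|_{\mathrm{sp}}$. By (2), it equals $\tau_P(T)$ when every $M_e=\Sigma^{-1}$. Taking $M_e=\sum_{l=0}^L(I-\Sigma)^l$ therefore causes an error of at most $C\theta^{L+1}$, where $C$ depends only on $v$, $\sigma$ and $\theta$.

A factor $\Sigma^l$ on an edge is produced by inserting $l$ vertices labelled $1$. Hence the modified moment is a known linear combination of means of Algorithm 1, for trees with at most $v(L+1)$ vertices. Lemma 1 gives matrices $\hat\Gamma_{r,m,L}$ and computable constants $a_{r,m}$ and $a_{r,m,L}$ with

$$|E\hat\Gamma_{r,m,L}-\Gamma_{r,m}|\le a_{r,m}\theta^{L+1},\qquad E|\hat\Gamma_{r,m,L}-E\hat\Gamma_{r,m,L}|^2\le V_{r,m,L}=a_{r,m,L}\frac{\rho^{2r(L+1)-1}}n.$$

Define $\tilde K$ as in (5), maximizing over $r+m+L\le\ell_n$ with thresholds

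$$a_{r,m}\theta^{L+1}+(2^{r+m+L+1}V_{r,m,L}/\gamma)^{1/2}.$$

The proof of Theorem 1 gives $\operatorname{pr}(\tilde K>K)\le\gamma$. It also gives an $m$ for which the $j$th eigenvalue $\lambda$ of $\Gamma_{r_j,m}$ is positive. Choose $L$ with $a_{r_j,m}\theta^{L+1}<\lambda/3$. Then any $\delta<1/\{2r_j(L+1)\}$ works. ∎

## 7 Discussion

The eigenvalues of sliced inverse regression describe the first step of a hierarchy. Later steps reveal further directions at the sample sizes $d^{3/4},d^{5/6},\ldots$, and for standard normal covariates no procedure detects a direction sooner.

The results concern fixed models, and the thresholds in (5) are conservative. The test for $r_j=\infty$ is not claimed to run in polynomial time, and the exponent in Theorem 4 is not claimed to be sharp. Our lower bounds use dense $B$. With $s$ active covariates, we conjecture that the sample size is $\min\{s,d^{1-1/(2r_j)}\}$ up to logarithmic factors.

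## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* The blocks are independent and each step is multilinear, which gives the mean. Under (1) and (2) with $\Sigma=I_d$, we have $E(x\mid z,y)=Bz$. Induction then gives $E\hat u_i=Bw(T_i)$, where $T_i$ is the subtree at $i$. Hence $E\hat\tau(T)=\tau_P(T)$.

Hölder's inequality bounds the mean of any product of $q$ factors $|a^{\mathrm T}x|$ with $|a|=1$ by $(\sigma^2q)^{q/2}$. All constants below are computed from this bound. We show by induction that a vertex whose subtree has $t$ vertices satisfies

$$|E\hat u|\le C,\qquad\operatorname{cov}(\hat u)\preceq C\rho^{t-1}n^{-1}I_d.$$

These bounds imply $E|\hat u|^2\le C\rho^t$.

Let the children have subtree sizes $t_l$, so that $\sum_lt_l=t-1$, and fix a unit vector $a$. Given the children, $a^{\mathrm T}\hat u$ has variance at most $Cn^{-1}\prod_l|\hat u_l|^2$. The mean of this bound is at most $C\rho^{t-1}/n$.

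The conditional mean of $a^{\mathrm T}\hat u$ is a multilinear form in the $\hat u_l$, bounded by $C$ on unit vectors. This gives $|E\hat u|\le C$. Expand the form using $\hat u_l=E\hat u_l+e_l$. The term containing $e_l$ for $l$ in a non-empty set $I$ has a coefficient tensor of squared norm at most $Cd^{|I|-1}$, since fixing all indices but one leaves a vector of bounded norm. By independence, the second moment of this term is at most

$$Cd^{|I|-1}\prod_{l\in I}(\rho^{t_l-1}/n)\le C\rho^{t-1}/n.$$

This completes the induction. The same argument without the factor $a^{\mathrm T}x$ applies at the root. ∎

*Proof of Lemma 2.* (a) The vectors $E\{\phi(y)z\}$ span the range of $\operatorname{cov}\{E(z\mid y)\}$.

(b) By induction in (4), rooted trees with at most $r$ vertices have the same vectors under $P$ and $P^{(r)}$. A tree with at most $2r+1$ vertices has a vertex, its centroid, all of whose branches have at most $r$ vertices. Root it there and use (4).

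(c) If $W$ has the stated property, induction gives $w(T)\in W$ for all $T$. Conversely, let $u=\Pi_{W_\infty}z$ and $a\perp W_\infty$. By (4), $E\{\phi(y)g(u)a^{\mathrm T}z\}=0$ for every label $\phi$ and polynomial $g$. Since $z$ is normal, power series extend this to $g(u)=\exp(it^{\mathrm T}u)$. Hence $E(a^{\mathrm T}z\mid y,u)=0$.

(d) Suppose that all tree moments agree. Then $w_P(T)\mapsto w_Q(T)$ preserves inner products, so it extends to an isometry between the two spaces $W_\infty$. After this identification, (4) shows that $E\{\phi(y)g(u)\}$ agrees for all labels and polynomials. As in (c), the laws of $(u,y)$ agree. The converse follows from (b). ∎

*Proof of Theorem 1.* Lemma 1 and Markov's inequality give

$$\operatorname{pr}(|\hat\Gamma_{r,m}-\Gamma_{r,m}|>t_{r,m})\le\gamma2^{-r-m}.$$

Each $\Gamma_{r,m}$ has rank at most $K$. Weyl's inequality and a union bound prove the first claim.

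As a function of any one label, $a^{\mathrm T}w(T)$ is integration against a finite signed measure. If it vanishes for all labels in our enumeration, it therefore vanishes for all labels. So, with $r=r_j$, the listed vectors span $W_r$ for some $m$, and the $j$th eigenvalue of $\Gamma_{r,m}$ is a positive constant. Under either sample size condition, $t_{r,m}\to0$ and $\hat\Gamma_{r,m}\to\Gamma_{r,m}$ in probability. ∎

## Appendix B: Proof of Theorem 2

### B.1 Upper bounds

For finite $v$, apply Lemma 1 to a tree on which the models differ. The next lemma covers $v=\infty$.

**Lemma 3.** *Let $\mathcal P$ be a single Gaussian model or the class $\mathcal P_{j-1}$. If no member is equivalent to $Q$ and $n/d\to\infty$, then $\operatorname{Risk}(\mathcal P,Q)\to0$.*

*Proof.* Replace $y$ by $\arctan y$, and allow the members of $\mathcal P_{j-1}$ to put mass at $y=\pm\pi/2$. Append coordinates so that all models have the same dimension $K$. Then $\mathcal P$ is weakly compact, and no member is equivalent to $Q$.

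Let $D_L$ be the largest difference between two characteristic functions of $(x,y)$ over arguments of norm at most $L$. For $d=2K$, the sets

$$\{(P,B,B'):D_L(P_B,Q_{B'})>1/L\}$$

are open, increase with $L$, and cover a compact set. So one value of $L$ works for all $(P,B,B')$. It also works for every $d\ge2K$, by restricting to a subspace that contains the columns of $B$ and $B'$.

By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), the empirical law is at expected $D_L$-distance $O\{(d/n)^{1/2}\}$ from the true law. Decide for $Q$ when it lies within $1/(2L)$ of some $Q_{B'}$. ∎

### B.2 Lower bound for finite $v$

Let $\bar P$ and $\bar Q$ be the laws of the sample when $B$ is uniformly distributed. The risk is at least $1-\operatorname{TV}(\bar P,\bar Q)$, where TV is total variation distance.

There is nothing to prove for $v=1$. Assume that $v\ge2$ and $n^v/d^{v-1}\to0$, and give both models the same dimension $K$. Put

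$$\alpha=n/d,\qquad R=\log d,\qquad\eta=1/(6R^2).$$

Eventually $\alpha\le d^{-1/v}$, so $\alpha R^q\to0$ for each fixed $q$. Constants $C$ depend only on $K$ and $v$.

The vector $Y=(y_1,\ldots,y_n)$ has the same law under both models, and we condition on it. For $k\le n$, let $X_k$ and $Z_k$ have rows $x_i^{\mathrm T}$ and $z_i^{\mathrm T}$ for $i\le k$. Then

$$S=X_kX_k^{\mathrm T}/d=(Z_kZ_k^{\mathrm T}+GG^{\mathrm T})/d,\tag{6}$$

where $G$ is a $k\times(d-K)$ standard normal matrix independent of $(Z_k,Y)$.

Let $P_k$ and $Q_k$ be the conditional laws of $A=d^{1/2}(S-I_k)$ on the Euclidean space of symmetric matrices. Put $\Delta_k=\operatorname{TV}(P_k,Q_k)$ and $\Delta_0=0$. Given $Y$, the law of $X_k$ is invariant under right multiplication by orthogonal matrices. So $\Delta_k$ is also the distance between the conditional laws of $X_k$, and $\operatorname{TV}(\bar P,\bar Q)=E\Delta_n$.

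Appendix C defines a set of *typical* values of $Y$, whose probability tends to one, and proves the following lemmas. They hold uniformly over typical $Y$ and $1\le k\le n$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Lemma 4.** *We have $\Delta_k\le\Delta_{k-1}+o(1)$.*

**Lemma 5.** *Uniformly over polynomials $p$ of degree less than $v$,*

$$|E_{P_k}p-E_{Q_k}p|\le o(1)\|p\|_{Q_k}.$$

**Lemma 6.** *There are mutually absolutely continuous log-concave laws $\tilde P_k$ and $\tilde Q_k$ within total variation distance $o(1)$ of $P_k$ and $Q_k$, respectively. Polynomials of degree less than $v$ satisfy $\|p\|_{P_k}\le C\|p\|_{\tilde P_k}$ and $\|p\|_{Q_k}\le C\|p\|_{\tilde Q_k}$.*

**Lemma 7.** *Let $F=\log(d\tilde P_k/d\tilde Q_k)$. There are polynomials $p'$ and $p$ of degree less than $v$ with*

$$\|F-p'\|_{\tilde P_k}+\|F-p\|_{\tilde Q_k}=o(1).$$

*Proof of the lower bound.* We first show that, uniformly,

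$$\Delta_k\le1/2\quad\text{implies}\quad\Delta_k=o(1).\tag{7}$$

Assume that $\Delta_k\le1/2$, so that $\operatorname{TV}(\tilde P_k,\tilde Q_k)\le1/2+o(1)$. By Lemma 7, $|p-p'|=o(1)$ on a set of $\tilde P_k$-probability at least $1/3$. The Carbery–Wright inequality, Lemma 10(b), gives $\|p-p'\|_{\tilde P_k}=o(1)$. Thus the same polynomial $p$ approximates $F$ in $L^2$ under both laws.

The measure $\min(\tilde P_k,\tilde Q_k)$ has mass at least $1/2-o(1)$. At most $2e^{-3}<0.1$ of this mass lies on $\{|F|>3\}$. So $|p|\le4$ with probability at least $1/3$ under each law. By Lemmas 10(b) and 6, $p$ is bounded in $L^2$ under all of $\tilde P_k,\tilde Q_k,P_k,Q_k$.

For any two laws, the Cauchy–Schwarz inequality gives

$$|E_\mu p-E_\nu p|\le2\operatorname{TV}(\mu,\nu)^{1/2}(\|p\|_\mu+\|p\|_\nu).$$

Together with Lemma 5, this yields

$$E_{\tilde P_k}F-E_{\tilde Q_k}F=E_{P_k}p-E_{Q_k}p+o(1)=o(1).$$

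The left side is the sum of the two Kullback–Leibler divergences. Pinsker's inequality proves (7).

Now take $d$ so large that the $o(1)$ terms in (7) and Lemma 4 are below $1/4$. Since $\Delta_0=0$, induction on $k$ shows that the hypothesis of (7) holds for every $k\le n$. Hence $\Delta_n=o(1)$ for typical $Y$, and $E\Delta_n\to0$. ∎

### B.3 Lower bound for $v=\infty$

By Lemma 2(d), it suffices to compare $P$ with $P^{(\infty)}$ when $n/d\to0$. Write $z=(u,\zeta)$, with $u\in W_\infty$ and $\zeta\in\mathbb R^{K'}$, and split $B=(B_1,B_2)$ accordingly. We may assume that $K'\ge1$.

Reveal $B_1$, which can only increase the total variation distance. An observation then consists of $y'=(u,y)$ and the component $x'$ of $x$ in the remaining $d'=d-\dim W_\infty$ dimensions. Under $P^{(\infty)}$, the vector $x'$ is standard normal and independent of $y'$. Under $P$, we have $B_2^{\mathrm T}x'=\zeta$, and $E(\zeta\mid y')=0$ by Lemma 2(c).

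Replace $x'$ by $bx'+(1-b^2)^{1/2}g$, where $0<b<1$ and $g$ is an independent standard normal vector. By Mehler's formula, the likelihood ratio of one observation is

$$L_{B_2}=\sum_ab^{|a|_1}c_a(y')h_a(B_2^{\mathrm T}x'),\qquad c_a(y')=E\{h_a(\zeta)\mid y'\},$$

where the $h_a$ are the orthonormal Hermite polynomials. Here $Ec_a^2\le1$, and the terms of degree one vanish.

Let $B_2'$ be an independent copy of $B_2$. Put $U=B_2^{\mathrm T}B_2'$ and $t=\|U\|_{\mathrm{sp}}$. The two sets of Hermite polynomials of degree $m$ have cross-covariance $U^{\otimes m}$ on symmetric tensors, and different degrees are orthogonal. Hence, under $P^{(\infty)}$,

$$0\le E(L_{B_2}L_{B_2'})\le1+\sum_{m\ge2}\binom{m+K'-1}{m}t^m=(1-t)^{-K'}-K't\le(1-t^2)^{-C}$$

for an integer $C$ depending only on $K'$. The last step follows by treating $t\le1/2$ and $t>1/2$ separately.

By Lemma 9, the second moment of the mixture likelihood ratio of the whole sample is at most

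$$E\det(I-U^{\mathrm T}U)^{-Cn}=\frac{c(K',K',d')}{c(K',K',d'-2Cn)}\to1.$$

This bound does not depend on $b$. Let $b\to1$ and use the lower semicontinuity of total variation under weak convergence. ∎

## Appendix C: Proofs of the Lemmas in Appendix B

### C.1 Typical responses

We impose three conditions, under both models.

*Tails.* We require that $\sum_{i\le n}E\{\exp(|z_i|^2/4)\mid y_i\}\le d^2$. This has probability $1-o(1)$ by Markov's inequality. Put

$$\mathcal E_k=\Big\{\max_{i\le k}|z_i|\le R,\ \|S-I_k\|_{\mathrm{sp}}\le\eta/2\Big\}.$$

The tail condition, (6) and Lemma 10(d) give, for every fixed $q$,

$$\operatorname{pr}(\mathcal E_k^c\mid Y)=O(d^{-q}),\qquad E(|A|^q\mid Y)\le d^{C_q}.\tag{8}$$

*Cumulants.* Let $D_m$ be the difference between the $m$th cumulant tensors of $P_n$ and $Q_n$. By independence, the contribution of $GG^{\mathrm T}$ in (6) cancels. An entry of $D_m$ is therefore $d^{-m/2}$ times a difference of conditional joint cumulants of $z_{i_1}^{\mathrm T}z_{l_1},\ldots,z_{i_m}^{\mathrm T}z_{l_m}$. Each such cumulant has second moment over $Y$ at most $C$ for $m<v$, since the $z_i$ are marginally normal.

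Regard the pairs $(i_a,l_a)$ as the edges of a multigraph. The cumulant vanishes unless this graph is connected. At most $Cn^m$ index choices give at most $m$ vertices. Every other connected graph is a tree with $m+1$ vertices.

The cumulant of a tree is a polynomial in the conditional moments of its subtrees. If $m+1<v$, these agree almost surely under $P$ and $Q$, because (3) agrees for all labels. Consequently

$$\sum_{m=1}^{v-1}E|D_m|^2\le C(\alpha+n^v/d^{v-1})=:\epsilon_d\to0.$$

We require that $\sum_{m<v}|D_m|^2\le\epsilon_d^{1/2}$. The tensors for $k<n$ are subarrays, so they obey the same bound.

*Normalization.* Let $f_k$ be the unconditional, scaled Wishart, density of $S$. Let $g_S$ be the density of a $k\times K$ matrix with independent $N(0,S)$ columns. Given $X_k$, the matrix $Z_k=X_kB$ is distributed as $(dS)^{1/2}U$, with $U$ as in Lemma 9. Its conditional density is therefore at most $(1+C\alpha)g_S$.

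By Bayes' formula, the density of $S$ given $Z_k=Z$ is at most $1+C\alpha$ times

$$f_k(S)\frac{g_S(Z)}{g_I(Z)}=f_k(S)\det(S)^{-K/2}\exp\big[\operatorname{tr}\{Z^{\mathrm T}(I-S^{-1})Z\}/2\big].\tag{9}$$

Let $m_k(Z)$ be the integral of (9) over $S$, so that $m_k\ge(1+C\alpha)^{-1}$. It is the likelihood ratio of $X_kB'$ against a standard normal matrix, where $B'$ has independent $N(0,1/d)$ entries. Thus $m_k(Z_k)$ is a martingale in $k$ with mean one. So is $\bar m_k=E\{m_k(Z_k)\mid y_1,\ldots,y_k\}$.

The martingale $\bar m_k-(1+C\alpha)^{-1}$ is non-negative and has mean at most $C\alpha$. Doob's inequality gives $\max_{k\le n}\bar m_k\le1+\alpha^{1/2}$ with probability $1-o(1)$. This is our third requirement.

### C.2 Proof of Lemma 4

It suffices to show, under each model and given $Y$, that replacing $x_k$ by an independent $N(0,I_d)$ vector changes the law of $X_k$ by $o(1)$ in total variation.

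Condition also on $X_{k-1}$ and $Z_k$. Let $\mathcal R$ be the row space of $X_{k-1}$. The projection of $B$ onto $\mathcal R$ is

$$B_0=X_{k-1}^{\mathrm T}(X_{k-1}X_{k-1}^{\mathrm T})^{-1}Z_{k-1},$$

with $B_0=0$ if $k=1$. By (8), we may assume that $|B_0|^2\le2\alpha R^2$ and $|z_k|\le R$. The component of $x_k$ in $\mathcal R$ has law $N(B_0z_k,I-B_0B_0^{\mathrm T})$. By Pinsker's inequality, this is within $C\alpha^{1/2}R^2$ of the standard normal law on $\mathcal R$.

The conditional law of $x_k$ is invariant under rotations of $\mathcal R^\perp$, so only the length of its component there remains to be compared. Choose a $K$-dimensional subspace of $\mathcal R^\perp$ containing the columns of $B-B_0$. The squared length splits as $\xi+\chi$, where $\xi$ comes from this subspace and $E\xi\le R^2+K$. The variable $\chi$ is chi-squared with $d-k+1-K$ degrees of freedom, and is independent of $\xi$ and the component in $\mathcal R$.

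The density of $\chi$ is unimodal and bounded by $Cd^{-1/2}$. Deleting $\xi$ therefore costs at most $CR^2d^{-1/2}$ in total variation. The same decomposition and bound hold for a standard normal vector. ∎

### C.3 Proof of Lemma 5

Let $p$ have degree less than $v$, and condition on $Z_k$. Then $p(A)$ is a polynomial in $G$ of degree less than $2v$, with gradient $2d^{-1/2}\nabla p(A)G$. Lemma 10(c) gives

$$E\big\{|\nabla p(A)|^2\,1(GG^{\mathrm T}\succeq dI_k/4)\big\}\le2v\,Ep(A)^2.$$

It also gives $E|\nabla p(A)|^4\le C\{E|\nabla p(A)|^2\}^2$. The excluded event has probability $o(1)$, so it contributes at most half of $E|\nabla p(A)|^2$. Averaging over $Z_k$ and applying the result to the partial derivatives, we obtain

$$\|\nabla^mp\|_{Q_k}\le C\|p\|_{Q_k}\qquad(m<v).\tag{10}$$

The same holds for $P_k$.

As formal power series, the moment generating functions of $P_k$ and $Q_k$ differ by the factor $\exp(\sum_m\langle D_m,t^{\otimes m}\rangle/m!)$. Hence

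$$E_{P_k}p=E_{Q_k}\Big\{\exp\Big(\sum_{m=1}^{v-1}\langle D_m,\nabla^m\rangle/m!\Big)p\Big\}.$$

The expansion on the right is finite. Each term after the first contracts a derivative of $p$ with a tensor product of the $D_m$, and this product has norm $o(1)$. Now apply (10). ∎

### C.4 Derivatives of the log-partition function

Write $Z=Z_k$. For either model and symmetric $J$, define

$$\Lambda(J)=\log E\Big[\exp\{\operatorname{tr}(Z^{\mathrm T}JZ)/2\}\,1\big(\max_{i\le k}|z_i|\le R\big)\Bigm|Y\Big].$$

**Lemma 8.** *If $\|J\|_{\mathrm{sp}}\le\eta$, then for $1\le m\le v$ and symmetric $M$,*

$$|\nabla^m\Lambda(J)|\le CR^{2m}k^{(m+1)/2},\qquad\nabla^2\Lambda(J)[M,M]\le CkR^4|M|^2.$$

*Proof.* The derivatives are the cumulants of $ZZ^{\mathrm T}/2$ under the truncated and exponentially tilted law. Let $Z$ have this law. We use the decomposition of Bauerschmidt & Bodineau (2019).

Put $J_+=J+2\eta I$, whose eigenvalues lie in $[\eta,3\eta]$. Let $V=Z+N$, where $N$ is independent of $Z$ and has independent $N(0,J_+^{-1})$ columns. Completing the square shows that $H=J_+V$, with rows $h_i$, has density proportional to

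$$\exp\{-\operatorname{tr}(H^{\mathrm T}J_+^{-1}H)/2\}\prod_{i\le k}\int_{|z|\le R}\exp(h_i^{\mathrm T}z-\eta|z|^2)\,P(dz\mid y_i).$$

The Hessian of the logarithm of each integral is a covariance matrix bounded by $R^2I$, while $J_+^{-1}\succeq2R^2I$. By Lemma 10(a), $H$ has Poincaré constant at most $R^{-2}$. So $V$ has Poincaré constant at most $\eta^{-2}R^{-2}=36R^2$.

Conditioning on $Z$ and then using this inequality gives

$$\operatorname{var}\operatorname{tr}(Z^{\mathrm T}MZ)\le\operatorname{var}\operatorname{tr}(V^{\mathrm T}MV)\le144R^2|M|^2E|V|^2\le CkR^4|M|^2.$$

This proves the second bound.

Next, the cumulant tensors of $Z$ satisfy $|\kappa_q(Z)|\le C_qR^qk^{1/2}$. For $q=1$ this follows from the truncation, and for $q=2$ from $\operatorname{cov}(Z)\preceq\operatorname{cov}(V)\preceq36R^2I$. For $q\ge3$ we have $\kappa_q(Z)=\kappa_q(V)$, and Lemma 11(b) applies.

An entry of the $m$th cumulant of $ZZ^{\mathrm T}$ is a sum of $K^m$ joint cumulants of $m$ products $Z_{ia}Z_{la}$. Expand each by Lemma 10(e). A partition that occurs has at most $m+1$ blocks, because its blocks are connected by $m$ edges. For a fixed partition and fixed column indices, the resulting array is a tensor product of subarrays of the $\kappa_q(Z)$. Its norm is at most $CR^{2m}k^{(m+1)/2}$, which proves the first bound. ∎

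### C.5 Proof of Lemma 6

Let $\Omega=\{\|S-I_k\|_{\mathrm{sp}}\le\eta/2\}$, a convex set. On $\Omega$, the matrix $J(S)=I-S^{-1}$ has spectral norm at most $\eta$. Let $\tilde P_k$ be the law of $A$ when $S$ has density proportional to

$$1_\Omega(S)\,f_k(S)\det(S)^{-K/2}\exp[\Lambda_P\{J(S)\}].\tag{11}$$

Define $\tilde Q_k$ in the same way.

The integral of (11) is at most $\bar m_k\le1+o(1)$. By (9), the conditional law of $A$ restricted to $\mathcal E_k$ is therefore at most $\{1+o(1)\}\tilde P_k$. It has mass $1-o(1)$, so $\operatorname{TV}(P_k,\tilde P_k)=o(1)$.

To compare norms, expand $p(A)$ by Taylor's formula about an independent copy of $A$, and average over that copy. By (8) and (10), the $L^4(P_k)$ norm of $p$ is at most $d^C\|p\|_{P_k}$. Thus

$$\|p\|_{P_k}^2\le\{1+o(1)\}\|p\|_{\tilde P_k}^2+d^{2C}\operatorname{pr}(\mathcal E_k^c\mid Y)^{1/2}\|p\|_{P_k}^2.$$

By (8), the last term can be absorbed on the left.

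Up to a constant, the negative logarithm of (11) on $\Omega$ is

$$\frac d2\operatorname{tr}S-\frac{d-k-K-1}2\log\det S-\Lambda_P\{J(S)\}.$$

In a symmetric direction $M$, the first two derivatives of $J$ are $S^{-1}MS^{-1}$ and $-2S^{-1}MS^{-1}MS^{-1}\preceq0$. Also $\nabla\Lambda_P\succeq0$. By Lemma 8, the Hessian of the displayed function with respect to $A$ is at least

$$\{1/2-o(1)-C\alpha R^4\}I\succeq I/3.$$

Hence $\tilde P_k$ is log-concave and has Poincaré constant at most $3$. The same arguments apply to $\tilde Q_k$. ∎

### C.6 Proof of Lemma 7

On $\Omega$, $F$ equals $\Lambda_P\{J(S)\}-\Lambda_Q\{J(S)\}$ plus a constant.

The $q$th derivative of $J$ is a signed sum of $q!$ products of the form $S^{-1}M_1S^{-1}\cdots M_qS^{-1}$. The linear map $M_1\otimes\cdots\otimes M_q\mapsto M_1\cdots M_q$ has norm at most $k^{(q-1)/2}$, because its output entries are sums over disjoint sets of $k^{q-1}$ input entries. So the $q$th derivative of $J$, as a linear map on tensors, has norm at most $Ck^{(q-1)/2}$.

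Apply the chain rule and Lemma 8. A term of $\nabla_A^vF$ with $m$ inner derivatives, of orders $q_1+\cdots+q_m=v$, has norm at most

$$Cd^{-v/2}R^{2m}k^{(m+1)/2}k^{(v-m)/2}.$$

Therefore, throughout $\Omega$,

$$|\nabla_A^vF|^2\le CR^{4v}n^{v+1}/d^v=C\alpha R^{4v}\,n^v/d^{v-1}\to0.$$

Apply Lemma 11(a) under $\tilde P_k$ and under $\tilde Q_k$. ∎

## Appendix D: Auxiliary Lemmas

The density in the next lemma is classical (Eaton, 1989, Chapter 7). The comparison follows Diaconis et al. (1992).

**Lemma 9.** *Let $U$ consist of the first $k$ rows of a uniformly distributed $d\times K$ matrix with orthonormal columns, where $k+K\le d$. On $\{U^{\mathrm T}U\prec I\}$ its density is*

$$c(k,K,d)\det(I-U^{\mathrm T}U)^{(d-k-K-1)/2},\qquad c(k,K,d)=\pi^{-kK/2}\prod_{l=0}^{K-1}\frac{\Gamma\{(d-l)/2\}}{\Gamma\{(d-k-l)/2\}}.$$

*For fixed $K$, large $d$ and $1\le k\le d/4$, this is at most $1+Ck/d$ times the density of independent $N(0,1/d)$ entries.*

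*Proof of the comparison.* Put $D=d/2$ and $a=(d-k-K-1)/2$. For $0\le t\le1$ we have $(1-t)^ae^{Dt}\le(a/D)^ae^{D-a}$. Apply this to the eigenvalues of $U^{\mathrm T}U$. By Stirling's formula, the density ratio is at most

$$\{1+O(1/d)\}\prod_{l=0}^{K-1}(D/a)^{(K-l)/2}=1+O(k/d).\qquad∎$$

A law has Poincaré constant at most $c$ if $\operatorname{var}f\le cE|\nabla f|^2$ for all smooth $f$. We use the following published results.

**Lemma 10.**

*(a) (Brascamp & Lieb, 1976.) A density $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succeq I/c$, has Poincaré constant at most $c$.*

*(b) (Carbery & Wright, 2001.) If $\mu$ is log-concave and $p$ is a non-zero polynomial of degree at most $q$, then $\mu(|p|\le t\|p\|_\mu)\le Cqt^{1/q}$ for a universal $C$.*

*(c) (Janson, 1997.) A polynomial $p$ of degree at most $q$ in independent standard normal variables satisfies $E|\nabla p|^2\le qEp^2$ and $Ep^4\le9^q(Ep^2)^2$.*

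*(d) (Davidson & Szarek, 2001.) For $k\le m$, the singular values of a $k\times m$ standard normal matrix lie within $k^{1/2}+t$ of $m^{1/2}$ with probability at least $1-2e^{-t^2/2}$.*

*(e) (Leonov & Shiryaev, 1959.) The joint cumulant of $\xi_1\xi_2,\ldots,\xi_{2m-1}\xi_{2m}$ is $\sum_\pi\prod_{b\in\pi}\kappa(\xi_i:i\in b)$. The sum is over partitions of $\{1,\ldots,2m\}$ whose blocks are connected by the pairs $\{2l-1,2l\}$.*

The last lemma iterates the Poincaré inequality. The polynomials in its proof were used in a similar way by Liu & Li (2022).

**Lemma 11.** *Let $V\in\mathbb R^N$ have Poincaré constant at most $c$ and a finite moment generating function.*

*(a) For smooth $f$ with square-integrable derivatives, some polynomial $p$ of degree less than $q$ satisfies $E(f-p)^2\le c^qE|\nabla^qf|^2$.*

*(b) For $q\ge1$, $|\kappa_{q+1}(V)|\le q!\,c^{(q+1)/2}N^{1/2}$.*

*Proof.* (a) Choose the coefficients of $p$, from the highest degree down, so that $E\nabla^m(f-p)=0$ for all $m<q$. Apply the Poincaré inequality $q$ times.

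(b) Let $\Psi$ be the cumulant generating function of $V$. For a symmetric tensor $M$ of order $q$, put

$$p(u)=\langle M,\nabla_t^q\rangle\exp\{t^{\mathrm T}u-\Psi(t)\}\big|_{t=0}.$$

Then $E\nabla^mp(V)=0$ for $m<q$, and $\nabla^qp=q!M$. As in (a), $Ep(V)^2\le c^q(q!)^2|M|^2$. Differentiating under the expectation gives

$$\operatorname{cov}\{V_i,p(V)\}=\langle\kappa_{q+1}(i,\cdot),M\rangle.$$

Since $\operatorname{var}V_i\le c$, each of the $N$ slices $\kappa_{q+1}(i,\cdot)$ has norm at most $q!\,c^{(q+1)/2}$. ∎
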